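# NO FINITE-POINT CONVEXITY CHARACTERIZES THE COST-TO-GO FUNCTIONS OF THE CASH BALANCE PROBLEM WITH TWO POSITIVE FIXED COSTS

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm pays a fixed cost $K$ to raise its inventory and a fixed cost $Q\le K$ to lower it. Chen and Simchi-Levi [3] proved that the cost-to-go functions are $(K,Q)$-convex. We determine how far this can be strengthened when the horizon, the variable costs, the demands, and the time-dependent convex holding costs are arbitrary. If $Q=0$, it cannot be strengthened: every continuous $K$-convex function is a limit of cost-to-go functions. If $Q>0$, it is the best possible statement about three points, but it can be improved with four, and no condition on a bounded number of points is complete. For fixed $K\ge Q>0$, all valid linear inequalities on $m$ points together describe the convex hull of the cost-to-go functions with an error of exact order $(\log m)/m$. The error is measured in $L^1[0,1]$, for functions with values in $[0,K]$ on that interval.

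## 1. INTRODUCTION

A firm reviews its cash, or inventory, once per period. It may order more or return some, and each kind of transaction has a fixed cost and a variable cost. A random demand of either sign then arrives, and a convex holding or penalty cost is charged. The fixed costs destroy the convexity of the cost-to-go functions, so the analysis of this problem has largely been a search for the right substitute.

With one fixed cost, Girgis [6] used the $K$-convexity of Scarf [8]. With two, Neave [7] showed that $K$-convexity can fail and worked with convex bounds instead. Chen and Simchi-Levi [3] proved that the cost-to-go functions are $(K,Q)$-convex in the sense of Ye and Duenyas [10], a property that becomes symmetric $K$-convexity [2] when $K=Q$. They also showed that this property implies bounds of Neave's type. Semple [9] found a weaker property that suffices for the policy structure in [10]. Federgruen, Liu, and Lu [4] treated capacity limits in both directions, extending Gallego and Scheller-Wolf [5]. To our knowledge, $(K,Q)$-convexity remains the strongest such property known for the uncapacitated problem.

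Each of these notions consists of linear inequalities among three or four values of a function. In this article we ask whether any notion of this kind captures everything that the dynamic program implies. We fix $K\ge Q$, let all other data of the finite horizon model in [3] vary, and obtain the following answers.

- On three points, $(K,Q)$-convexity is exact. When $Q=0$, it is exact on any number of points, which gives a converse to the $K$-convexity theorem (Theorem 3.1).
- When $Q>0$, for every $m$ there is a function that agrees with some cost-to-go function on each set of $m$ points but is not a limit of cost-to-go functions. The error of the best system of linear $m$-point inequalities, as defined in Section 2, has order $(\log m)/m$ for fixed $K$ and $Q$ (Theorem 3.3).
- When $Q>0$, an explicit four-point property is preserved by the dynamic program and is strictly stronger than $(K,Q)$-convexity (Theorem 4.1).

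The second result rests on a logarithmic bound, independent of the horizon, for the variation of a cost-to-go function along a grid (Theorem 3.2). Its proof uses Semple's observation [9] that the optimization step consists of linear interpolations and linear extensions. Inverse questions have been studied for other dynamic programs, notably by Boldrin and Montrucchio [1] for optimal growth, but we know of no earlier converse for these convexity notions.

Section 2 presents the model and the tools for constructing instances. Section 3 contains the main results. Section 4 gives the four-point property and discusses the scope of the results.

## 2. MODEL

We use the model and notation of [3]. Period $n$ is the period in which $n$ periods remain. Moving the inventory from $x$ to $y$ costs

$$
c(y,x)=\begin{cases}K+k(y-x)&\text{if } y>x\\ 0&\text{if } y=x\\ Q+q(x-y)&\text{if } y<x,\end{cases}
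$$

where $k+q\ge0$. The reflection $x\mapsto -x$ exchanges orders and returns, so we take $K\ge Q\ge0$. We also assume $K>0$. The demands $\xi_n$ are independent, the holding or penalty cost is $l_n$, and $L_n(y)=E\{l_n(y-\xi_n)\}$.

ASSUMPTION 1: *Each $L_n$ is convex, tends to infinity as $|y|\to\infty$, and has a slope below $-k$ and a slope above $q$.*

With a discount factor $\gamma\in(0,1]$ and $C_0=0$, the recursion is

$$
H_n(y)=L_n(y)+\gamma E\{C_{n-1}(y-\xi_n)\},\qquad C_n(x)=\min_y\{c(y,x)+H_n(y)\}. \tag{1}
$$

As in [3], we assume that the expectations are finite and that these functions are continuous.

For $x_0<x_1$ and $\lambda\in[0,1]$, write $x_\lambda=(1-\lambda)x_0+\lambda x_1$. A function $f$ is *$(K,Q)$-convex* [10] if

$$
f(x_\lambda)\le(1-\lambda)f(x_0)+\lambda f(x_1)+\phi(\lambda),\qquad \phi(\lambda)=\lambda K+(1-2\lambda)^+Q. \tag{2}
$$

Note that

$$
\max\{\lambda K,(1-\lambda)Q\}\le\phi(\lambda)\le\lambda K+(1-\lambda)Q\le K. \tag{3}
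$$

Replacing $\phi(\lambda)$ by $\lambda K$ gives *$K$-convexity*. Replacing it by $(1-\lambda)Q$ gives the reflected notion, *$(0,Q)$-convexity*. The latter says that, for $x_0<x<x_1$, the line through the graph of $f$ at $x$ and $x_1$ has height at most $f(x_0)+Q$ at $x_0$.

We use two results of Chen and Simchi-Levi. First, $C_n$ and $H_n$ are $(K,Q)$-convex [3, Theorems 3.1 and 3.2]. Second, every $(K,Q)$-convex function on $\mathbb R$ is the sum of a convex function and a function with values in $[0,K]$ [3, Theorem 4.1].

DEFINITION 2.1: *Let $\mathcal V$ be the set of all functions $C_n$ and $H_n$, plus arbitrary constants, from all instances with fixed costs $K$ and $Q$. An inequality $\sum_{i=1}^m a_if(x_i)\le b$ is a valid $m$-point inequality if it holds for all $f\in\mathcal V$. Let $\mathcal P_m$ be the set of continuous functions on $\mathbb R$ that satisfy every valid $m$-point inequality. With $\|f\|=\int_0^1|f(x)|\,dx$, define*

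$$
\varepsilon_m=\sup\Big\{\inf_{g\in\operatorname{conv}\mathcal V}\|f-g\|\ :\ f\in\mathcal P_m,\ \ 0\le f\le K\text{ on }[0,1]\Big\}.
$$

Thus $\mathcal P_m$ is the strongest valid notion of convexity that can be written with linear inequalities on $m$ points. We compare it with the convex hull because linear inequalities cannot distinguish a set from its convex hull. By the separation theorem, a continuous $f$ lies in $\mathcal P_m$ exactly when, on every set of at most $m$ points, it is a limit of members of $\operatorname{conv}\mathcal V$.

We next develop a way to build instances. Throughout, *piecewise linear* means continuous with finitely many linear pieces.

DEFINITION 2.2: *A piecewise linear function $f$ is realizable on a compact interval $I$ if, for every sufficiently large $\Lambda$, some instance has $\xi_n=0$ and $H_n=f$ on $I$ for some $n$. The instance is required to have $k=q=\Lambda$, $\gamma=1$, finitely supported demands, and piecewise linear convex costs $l_j$.*

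The costs $l_j$ can be made nonnegative by adding constants, which changes $H_n$ only by a constant. The proofs of the next two lemmas do not use $K\ge Q$, so their reflected versions hold as well.

LEMMA 1:

(a) *The zero function is realizable on every compact interval. Realizability is preserved by adding a piecewise linear convex function and by passing to a subinterval.*

(b) *Let $f$ be realizable on $[a,b]$, with $f(a)\ge K+\min f$, and let $a_0\le a$. Then the function*

$$
x\mapsto\begin{cases}K+\min f&\text{if } a_0\le x\le a\\ \min\{f(x),\,K+\min_{[x,b]}f\}&\text{if } a\le x\le b\end{cases}
$$

*is realizable on $[a_0,b]$. The reflected statement holds with $Q$ in place of $K$.*

(c) *Let $f$ be realizable on $I$, let $\xi$ have finite support, and let $I'$ be a compact interval with $I'-\xi\subset I$ almost surely. Then $E\{f(\cdot-\xi)\}$ is realizable on $I'$.*

PROOF: A *wall* for $I$ is a function $W\operatorname{dist}(x,I)$, where $W$ is taken sufficiently large after the other data have been fixed. Any piecewise linear convex function plus a wall satisfies Assumption 1. All functions in the instances below are piecewise linear, so a wall dominates their slopes outside $I$.

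(a) For the zero function, let $l_1$ be a wall and let $\xi_1=0$. To add a convex function, add it and a wall to $l_n=L_n$. Restriction to a subinterval is immediate.

(b) Add $-\Lambda x$ and a wall for $[a,b]$ to $l_n$. Then $G(x)=H_n(x)+\Lambda x$ equals $f$ on $[a,b]$, decreases on $(-\infty,a]$, and increases on $[b,\infty)$. By (1),

$$
C_n(x)+\Lambda x=\min\Big\{G(x),\ K+\min_{y\ge x}G(y),\ Q+\min_{y\le x}[G(y)+2\Lambda(x-y)]\Big\}.
$$

If $\Lambda$ exceeds the Lipschitz constant of $f$, the third term is at least $G(x)$ for all $x\le b$. Hence $C_n(x)+\Lambda x$ is the required function on $[a_0,b]$. Add a period with $\xi_{n+1}=0$ and with $l_{n+1}$ equal to $\Lambda x$ plus a wall for $[a_0,b]$.

(c) If $H_j\ge F$ on $\mathbb R$ and $F$ is $\Lambda$-Lipschitz, then (1) gives $H_j\ge C_j\ge F$. In particular, $C_j=F$ wherever $H_j=F$.

Extend $f$ continuously by constants outside $I$, and take $\Lambda$ above its Lipschitz constant. After adding a wall to $l_n$, we have $H_n\ge f$ with equality on $I$. Thus $C_n=f$ on $I$. Let $\xi_{n+1}=\xi$ and let $l_{n+1}$ be a wall for $I$. Then $l_{n+1}+C_n\ge f$ with equality on $I$, so $H_{n+1}\ge E\{f(\cdot-\xi)\}$ with equality on $I'$. It follows that $C_{n+1}=E\{f(\cdot-\xi)\}$ on $I'$. One more period, with zero demand and a wall for $I'$, completes the construction. ∎

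LEMMA 2: *Suppose that values $f(x_0),\dots,f(x_r)$ at nodes $x_0<\dots<x_r$ satisfy the $K$-convexity inequality for every triple of nodes. Then their linear interpolant is realizable on $[x_0,x_r]$. The same holds for $(0,Q)$-convex values.*

PROOF: Denote the interpolant by $f$. It is affine on $[x_{r-1},x_r]$ and hence realizable there. Suppose it is realizable on $[x_i,x_r]$, where $0<i<r$. Define

$$
\sigma=\min_{j>i}\frac{f(x_j)+K-f(x_i)}{x_j-x_i},\qquad g(x)=f(x)-f(x_i)-\sigma(x-x_i).
$$

Then $g(x_i)=0$, and the minimum of $g$ on $[x_i,x_r]$ is $-K$. For nodes $x_i\le x\le y$, $K$-convexity gives, for some $\lambda\in[0,1]$,

$$
g(x)\le\lambda(g(y)+K)\le g(y)+K.
$$

The largest drop of a piecewise linear function is attained at nodes, so $g(x)\le g(y)+K$ for all $x\le y$ in $[x_i,x_r]$. Lemma 1(b) therefore leaves $g$ unchanged on this interval and extends it by zero to $[x_{i-1},x_i]$.

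Let $s$ be the slope of $f$ on $[x_{i-1},x_i]$. The triples $(x_{i-1},x_i,x_j)$ give $s\le\sigma$. Adding the convex function $f(x_i)+\sigma(x-x_i)+(\sigma-s)(x_i-x)^+$ realizes $f$ on $[x_{i-1},x_r]$. The first claim follows by induction and the second by reflection. ∎

The next lemma uses both fixed costs. It supplies the building blocks for our lower bounds.

LEMMA 3: *Let $Q>0$. Let $F$ be piecewise linear on $\mathbb R$, with $F=0$ on $(-\infty,a]$, $-Q/2\le F\le0$, and*

$$
F'(x)\ge-\frac{Q}{2(x-a)}\quad\text{for almost all }x>a.
$$

*Then $F(x)$ and $F(-x)$ are realizable on every compact interval.*

PROOF: Fix $b>a$. Redefine $F$ to the right of $b$ so that it falls with slope $-Q/(2(b-a))$ until it reaches $-K$, at a point $b^*$.

We claim that $F$ is $(0,Q)$-convex on $[a,b^*]$. Take $x_0<x<x_1$ in this interval, and let $\ell$ be the line through the graph at $x$ and $x_1$. If $x\le b$, the slope of $\ell$ is at least $-Q/(2(x-a))$, so

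$$
\ell(x_0)\le F(x)+Q/2\le Q/2\le F(x_0)+Q.
$$

If $x>b$, then $\ell$ is the last piece of $F$. It equals $F(x_0)$ at $x_0\ge b$, and it is at most $Q/2\le F(x_0)+Q$ at $x_0\le b$. This proves the claim.

By Lemma 2, $F$ is realizable on $[a,b^*]$. Since $F\le0$ and $\min F=F(b^*)=-K$, Lemma 1(b) extends $F$ by zero to the left without changing it on $[a,b^*]$. As $b$ is arbitrary, the assertion for $F(x)$ follows.

For $F(-x)$, reflect the problem, so that orders have fixed cost $Q$ and returns have fixed cost $K$. Stop the last piece at $-Q$, and use the fact that a $(0,Q)$-convex function is $(0,K)$-convex. ∎

Our last preliminary result describes what the minimization in (1) does in an arbitrary instance.

LEMMA 4: *Let $Z_n=\{x:C_n(x)=H_n(x)\}$. On each component of the open set $\mathbb R\setminus Z_n$, the function $C_n$ agrees with an affine function $\ell$ that satisfies $\ell\le C_n+K$ on all of $\mathbb R$.*

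PROOF: Let $O$ and $R$ be the open sets on which ordering and returning, respectively, are strictly better than doing nothing. Their union is $\mathbb R\setminus Z_n$. Take $x\in R$, with best return level $y_0<x$, and put

$$
\ell(y)=H_n(y_0)+Q+q(y-y_0),\qquad G=H_n-\ell.
$$

Then $G(x)>0$, $G(y_0)=-Q$, and $G\ge-Q$ on $(-\infty,x]$. For $y>x$, apply (2) and (3) to $y_0<x<y$ to obtain $0<G(x)\le\lambda(G(y)+K)$. Therefore

$$
G(y)+K\ge G(x)>0\qquad(y>x).
$$

Since $k\ge-q$, this shows that $x\notin O$. It also shows that $H_n\ge\ell-K$ everywhere. The slope of $\ell$ lies in $[-k,q]$, so $c(y,z)+\ell(y)\ge\ell(z)$ for all $y$ and $z$. Hence $C_n\ge\ell-K$ everywhere.

Because $O$ and $R$ are disjoint, each component of their union lies in one of them. On $R$, the function $H_n(x)-qx$ is strictly above its running minimum, so that minimum is locally constant. Thus $C_n=\ell$ on the component containing $x$. The argument for $O$ is the reflection of this one and gives the same constant $\max\{K,Q\}=K$. ∎

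## 3. MAIN RESULTS

### 3.1. Three Points

THEOREM 3.1:

(a) *$\mathcal P_3$ is exactly the set of continuous $(K,Q)$-convex functions.*

(b) *If $Q=0$, a continuous function is a locally uniform limit of members of $\mathcal V$ if and only if it is $K$-convex. In particular, $\varepsilon_m=0$ for all $m\ge3$.*

PROOF: (a) Inequality (2) is valid by [3]. For the converse, call $f(x_\lambda)-(1-\lambda)f(x_0)-\lambda f(x_1)$ the *gap* of $f$ at a given triple. By adding a convex function, we can lower the gap by any amount and prescribe the two outer values. It therefore suffices to realize gaps arbitrarily close to $\phi(\lambda)$. Lemmas 1 and 2 apply on every interval, so we may use coordinates in which the triple is $(0,\lambda,1)$.

If $\lambda\ge1/2$ or $Q=0$, then $\phi(\lambda)=\lambda K$ and Lemma 2 applies directly. Otherwise, take a small $\eta>0$ and assign the values

$$
K-Q,\quad K,\quad Q\eta/\lambda,\quad M\qquad\text{at}\qquad 0,\quad\lambda,\quad\lambda+\eta,\quad1.
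$$

The first three nodes satisfy the $K$-convexity inequality with equality. The other triples satisfy it when $M$ is large. Realize the interpolant by Lemma 2 and apply the reflected form of Lemma 1(b). The resulting values at $0$, $\lambda$, and $1$ are

$$
K-Q,\qquad K,\qquad Q+\min\{K-Q,\,Q\eta/\lambda\}.
$$

Their gap is at least $\lambda K+(1-2\lambda)Q-Q\eta=\phi(\lambda)-Q\eta$.

(b) Members of $\mathcal V$ are $K$-convex, and so are their limits. Conversely, apply Lemma 2 on grids whose range increases to $\mathbb R$ and whose mesh tends to zero. ∎

### 3.2. A Bound on the Variation

Every function with values in $[0,Q/2]$ is $(K,Q)$-convex, however fast it oscillates. Cost-to-go functions are much more restricted.

THEOREM 3.2: *Let $a=x_0<\dots<x_r=b$ and $0<h\le b-a$, and suppose that every open interval of length $h$ contains at most two of the $x_i$. For $f\in\operatorname{conv}\mathcal V$, let $\tilde f$ be $f$ minus its chord over $[a,b]$. Then*

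$$
\sum_{i=1}^r|\tilde f(x_i)-\tilde f(x_{i-1})|+8\tilde f\Big(\frac{a+b}2\Big)\le16K\Big(1+\ln\frac{b-a}h\Big). \tag{4}
$$

PROOF: We embed (4) in a family of inequalities that can be proved by induction on $n$.

Fix $h$. A *test* consists of an interval $[a,b]$, of any length $w>0$, and a step function $\zeta:[a,b]\to[-1,1]$ with at most two downward jumps in each open interval of length $h$. Let $M$ be the interval of length $w/2$ centered at

$$
z=\frac{a+b}2-\frac14\int_a^b\zeta(x)\,dx.
$$

Then $M\subset[a,b]$. Let $\omega$ be the continuous function that equals $2$ to the left of $M$, equals $-2$ to the right of $M$, and is linear on $M$. Set $v=\zeta+\omega$. The choice of $z$ gives $\int_a^bv\,dx=0$.

For continuous $f$, define $\Phi(f)=\int_a^bv\,df$. Integration by parts gives

$$
\Phi(f)=v(b-)f(b)-v(a+)f(a)-\sum_{a<x<b}[\zeta(x+)-\zeta(x-)]f(x)+\frac4{|M|}\int_Mf\,dx. \tag{5}
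$$

The negative weights in (5) are at $a$, at $b$, and at the upward jumps of $\zeta$. We prove that, for every test and every $f\in\mathcal V$,

$$
\Phi(f)\le B(w):=8K+16K\max\{0,\ln(w/h)\}. \tag{6}
$$

*Step 1: Convex functions.* Let $u(x)=\int_a^xv$. On $[a,z]$, the function $\omega$ is concave and nonnegative, with $\omega(a)=2$. Hence $\int_a^x\omega\ge x-a$, and $u\ge0$ on $[a,z]$. The symmetric argument gives $u\ge0$ on $[z,b]$. Since $u(a)=u(b)=0$, every convex $f$ on $\mathbb R$ has $\Phi(f)=-\int u\,df'\le0$. Affine functions have $\Phi(f)=0$.

*Step 2: Short intervals.* If $w\le h$, the positive weights in (5) total at most $2\cdot2+4=8$. A $(K,Q)$-convex function is a convex function plus a function with values in $[0,K]$. By Step 1, it satisfies $\Phi(f)\le8K$.

*Step 3: Removing an affine end.* Suppose that $f$ is $(K,Q)$-convex and agrees on $[a,a+\delta]$, where $0<\delta<w$, with an affine function $\ell\le f+K$. Restrict $\zeta$ to $[a+\delta,b]$, and mark the objects of this new test with a star. We claim that

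$$
\Phi(f)\le\Phi^*(f)+16K\ln\frac w{w-\delta}. \tag{7}
$$

The function $g=f-\ell$ vanishes on $[a,a+\delta]$ and is at least $-K$. By (2) and (3),

$$
g(x)\le\max\{0,g(y)\}+K\le g(y)+2K\qquad(a+\delta\le x\le y). \tag{8}
$$

The center moves by

$$
z^*-z=\frac\delta2+\frac14\int_a^{a+\delta}\zeta\,dx\in\Big[\frac\delta4,\frac{3\delta}4\Big],
$$

and the half-length of $M$ decreases by $\delta/4$. Thus both endpoints of $M$ move weakly to the right, each by at most $\delta$.

The slope of $\omega$ on $M$ is $-8/w$, and the slope of $\omega^*$ on $M^*$ is steeper. Consequently, $D=\omega^*-\omega$ is nondecreasing up to the left endpoint of $M^*$ and nonincreasing afterward. It vanishes far to the left and far to the right, and $0\le D\le8\delta/w$.

For $0<t<\max_{[a+\delta,b]}D$, the set $\{D>t\}\cap[a+\delta,b]$ is therefore an interval, with endpoints $x_t\le y_t$. Integrating over these $t$ and using (8), we get

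$$
\Phi^*(f)-\Phi(f)=\int_{a+\delta}^bD\,dg=\int[g(y_t)-g(x_t)]\,dt\ge-\frac{16K\delta}w.
$$

Since $\delta/w\le\ln(w/(w-\delta))$, this proves (7). We used (2) only through the bound $\phi\le K$, so the same conclusion holds for an affine end on the right.

*Step 4: Induction.* Inequality (6) holds for $C_0=0$. Suppose it holds for $C_{n-1}$ and all tests. Translates of tests are tests, so (1) and Step 1 give (6) for $H_n$. The expectation may be interchanged with (5) because

$$
|C_{n-1}(x)-C_{n-1}(y)|\le K+\max\{|k|,|q|\}\,|x-y|.
$$

It remains to prove (6) for $C_n$. By Step 2, we may assume $w>h$.

Case 1: $a,b\in Z_n$. We move all upward jumps of $\zeta$ into $Z_n$. Consider a component $(\alpha,\beta)$ of $[a,b]\setminus Z_n$ that contains an upward jump. There are finitely many such components. Take the values of a primitive of $\zeta$ at $\alpha$, at $\beta$, and at the downward jumps in $(\alpha,\beta)$. Replace $\zeta$ on $(\alpha,\beta)$ by the derivative of the least concave majorant of these finitely many points.

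The new function has values in $[-1,1]$ and the same integral over $(\alpha,\beta)$. It is nonincreasing there and jumps only where $\zeta$ had a downward jump. The old $\zeta$ was nondecreasing between consecutive chosen points. Hence the new initial value is at least $\zeta(\alpha+)$ and the new final value is at most $\zeta(\beta-)$. No downward jump is created at $\alpha$ or $\beta$, so we still have a test, with the same $\omega$. By Lemma 4, $C_n$ is affine on $[\alpha,\beta]$, so $\Phi(C_n)$ is unchanged.

After these replacements, all negative weights in (5) lie in $Z_n$. Since $C_n\le H_n$ with equality on $Z_n$, the new test satisfies $\Phi(C_n)\le\Phi(H_n)\le B(w)$.

Case 2: $[a,b]\cap Z_n=\emptyset$. Then $C_n$ is affine on $[a,b]$, and $\Phi(C_n)=0$.

Case 3: Otherwise, let $a'$ and $b'$ be the smallest and largest points of $[a,b]\cap Z_n$. By Lemma 4, Step 3 applies to the ends $[a,a']$ and $[b',b]$. If $b'-a'>h$, remove both ends and use Case 1 to obtain

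$$
\Phi(C_n)\le B(b'-a')+16K\ln\frac w{b'-a'}=B(w).
$$

If $b'-a'\le h$, remove only enough to leave an interval of length $h$ containing $[a',b']$, and use Step 2. This again gives $B(w)$, and (6) is proved.

*Step 5: Conclusion.* Let $f\in\mathcal V$. On $(x_{i-1},x_i)$, let $\zeta$ be the sign of $\tilde f(x_i)-\tilde f(x_{i-1})$. Then

$$
\Phi(f)=\Phi(\tilde f)=\sum_i|\tilde f(x_i)-\tilde f(x_{i-1})|+\frac4{|M|}\int_M\tilde f\,dx.
$$

Put $\mu=\tilde f((a+b)/2)$, so that $\mu\le K$. For $y\in[a,b]$, apply (2) to $y$, the midpoint, and the endpoint on the other side of the midpoint. This gives $\mu\le\theta\tilde f(y)+K$ for some $\theta\in[1/2,1]$. Hence $\tilde f(y)\ge2(\mu-K)$, and the integral term is at least $8\mu-8K$. Now (6) implies (4). The left side of (4) is convex in $f$, so the inequality extends to $\operatorname{conv}\mathcal V$. ∎

### 3.3. Any Number of Points

THEOREM 3.3: *Assume that $K\ge Q>0$ and $m\ge4$.*

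(a) *There is a piecewise linear function $f:\mathbb R\to[0,K]$ that agrees with some member of $\mathcal V$ on each set of $m$ points, but satisfies*

$$
\|f-g\|\ge\frac Q{80m}\qquad\text{for all }g\in\operatorname{conv}\mathcal V.
$$

(b) *The error of the best system of linear $m$-point inequalities satisfies*

$$
\frac{10^{-5}\,Q}{1+\ln(K/Q)}\cdot\frac{\ln m}m\ \le\ \varepsilon_m\ \le\ 350K\,\frac{\ln m}m.
$$

Part (a) also rules out nonlinear conditions. Any property of all cost-to-go functions that is checked $m$ points at a time holds for this $f$, although $f$ is not a limit of cost-to-go functions.

Both lower bounds use a row of identical wells. Let $\tau(x)=(1-|2x-1|)^+$ be the tent of height one on $[0,1]$. For $S\subset\{0,\dots,N-1\}$, let $\tau_S(x)=\sum_{i\in S}\tau(x-i)$. For $A>0$, define

$$
f_{N,A}(x)=A-A\,\tau_{\{0,\dots,N-1\}}(Nx).
$$

Any $m$ points see at most $m$ of the wells. Thus, if $N\ge m$, the function $f_{N,A}$ agrees on those points with $A-A\tau_S(Nx)$ for some $S$ with $|S|=m$. The next two lemmas show that the whole row can be far from $\operatorname{conv}\mathcal V$ even though any $m$ of its wells can be produced.

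LEMMA 5: *If $N\ge36$ and $NA\ge64K(1+\ln2N)$, then $\|f_{N,A}-g\|\ge A/40$ for every $g\in\operatorname{conv}\mathcal V$.*

PROOF: Write $f=f_{N,A}$, $e=g-f$, and $h=1/(2N)$. For $s\in[0,h]$, consider the points $x_i=s+ih$, $0\le i\le2N-2$. Let a tilde denote subtraction of the chord over $[x_0,x_{2N-2}]$, whose midpoint is $x_{N-1}$.

The chord of $f$ is constant. Each increment of $\tilde f$ has absolute value $A|1-2s/h|$, and $|\tilde f(x_{N-1})|\le A$. Also,

$$
\sum_i|\tilde e(x_i)-\tilde e(x_{i-1})|\le2\sum_i|e(x_i)|,\qquad|\tilde e(x_{N-1})|\le\sum_i|e(x_i)|.
$$

Applying (4) to $g=f+e$ gives

$$
(2N-2)A\,|1-2s/h|\le16K(1+\ln2N)+8A+10\sum_i|e(x_i)|.
$$

Average over $s\in[0,h]$ to obtain

$$
20N\|e\|\ge(N-9)A-16K(1+\ln2N)\ge NA/2.\qquad∎
$$

LEMMA 6: *Let $Q>0$, $N=2^d\ge m$, $|S|=m$, and*

$$
A=\frac{Q(d+1)}{120\,m\,(1+\ln(N/m))}. \tag{9}
$$

*On every compact interval, $-A\tau_S(Nx)$ agrees with a member of $\operatorname{conv}\mathcal V$.*

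PROOF: The hypotheses of Lemma 3 are invariant under rescaling of $x$, so we work with $\tau_S(x)$. The idea is to produce the rising and falling sides of the wells in different instances, once at each of the $d+1$ dyadic scales.

Let $J$ range over the dyadic subintervals of $[0,N]$ of lengths $1,2,\dots,N$. Let $n_J$ be the number of $i\in S$ with $[i,i+1]\subset J$. Define continuous functions $\rho_J$ and $\psi_J$ that vanish outside $J$ and satisfy

$$
\rho_J'=(-\tau_S')^+-\frac{n_J}{|J|},\qquad\psi_J'=\frac{n_J}{|J|}-(\tau_S')^+\qquad\text{on }J.
$$

Both $(-\tau_S')^+$ and $(\tau_S')^+$ have integral $n_J$ over $J$. So these functions exist and are bounded in absolute value by $n_J$. Their sum is $-\tau_S$ on $J$, and therefore

$$
\sum_J(\rho_J+\psi_J)=-(d+1)\tau_S. \tag{10}
$$

We regroup this sum using weights of Hardy–Littlewood maximal function type. Let $J^\pm$ be $J$ translated by $\pm2|J|$. For each integer $j$, put

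$$
p_j=\max\{n_J/|J|:[j,j+1]\subset J^-\cup J^+\},
$$

with $p_j=0$ if there is no such $J$. For the finitely many $j$ with $p_j>0$, define

$$
U_j=\sum_{J:\,[j,j+1]\subset J^-}\frac{\rho_J}{p_j|J|},\qquad V_j=\sum_{J:\,[j,j+1]\subset J^+}\frac{\psi_J}{p_j|J|}.
$$

Each $J^\pm$ contains $|J|$ unit cells, so (10) becomes

$$
\sum_jp_j(U_j+V_j)=-(d+1)\tau_S. \tag{11}
$$

If $[j,j+1]\subset J^-$ and $x\in J$, then $|J|+1\le x-j\le3|J|$. For a given $j$, there is at most one such $J$ of each length. Thus at most two terms of $U_j$ are active at any $x$, and $U_j=0$ on $(-\infty,j+2]$. Each active term has absolute value at most $1$ and slope at least $-1/|J|\ge-3/(x-j)$. Hence

$$
|U_j|\le2,\qquad U_j'(x)\ge-\frac6{x-j}\quad(x>j).
$$

In the same way, $V_j=0$ on $[j-1,\infty)$, $|V_j|\le2$, and $V_j'(x)\le6/(j+1-x)$ for $x<j+1$.

Let $\theta_j(x)=\min\{1,(x-j)^+\}$, and set

$$
F_j=\frac Q{12}(U_j-2\theta_j),\qquad G_j=\frac Q{12}(V_j-2+2\theta_j).
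$$

The function $F_j$ satisfies the hypotheses of Lemma 3 with $a=j$, and $G_j(-x)$ satisfies them with $a=-j-1$. So $F_j$ and $G_j$ are realizable on every compact interval. The terms $\theta_j$ cancel in their sum, and (11) gives

$$
\sum_jp_j(F_j+G_j)=-\frac{Q(d+1)}{12}\,\tau_S+\text{constant}. \tag{12}
$$

It remains to bound the total weight. Fix $t\in(0,1)$. The maximal dyadic intervals with $n_J>t|J|$ have disjoint interiors and total length at most $\min\{N,m/t\}$. If $p_j>t$, then $[j,j+1]$ lies in the concentric fivefold enlargement of one of them. Since $p_j\le1$,

$$
\sum_jp_j\le\int_0^15\min\{N,m/t\}\,dt=5m\,(1+\ln(N/m))=:P.
$$

Give each of $F_j$ and $G_j$ the weight $p_j/(2P)$, and give the remaining weight to the zero function. By (12), this convex combination equals $-A\tau_S$ plus a constant. ∎

PROOF OF THEOREM 3.3: *Part (a).* Let $A=Q/(2m)$, and take $N\ge m$ large enough for Lemma 5. The function $-(Q/2)\tau(Nx)$ satisfies the hypotheses of Lemma 3 with $a=0$. If $|S|=m$, then $-A\tau_S(Nx)$ is the average of $m$ translates of this function. By Lemma 1(c), it is realizable on every compact interval. Hence $f_{N,A}$ agrees with a member of $\mathcal V$ on any $m$ points. Lemma 5 gives the distance $A/40=Q/(80m)$.

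*Lower bound in (b).* Put $\kappa=K/Q\ge1$. Choose $N=2^d$ with

$$
2^{17}\kappa^2\le N/m<2^{18}\kappa^2,
$$

and define $A$ by (9). Since $d+1\le2m(1+\ln(N/m))$, we have $A\le K$. By Lemma 6, $f_{N,A}\in\mathcal P_m$.

The function $t/(1+\ln t)$ is increasing for $t\ge1$, and $1+\ln(2^{17}\kappa^2)\le13\kappa$. Therefore

$$
NA\ge\frac{2^{17}}{120\cdot13}\,K(d+1)\ge64K(1+\ln2N).
$$

Lemma 5 gives $\varepsilon_m\ge A/40$. Finally, $d+1\ge\ln m$ and $1+\ln(N/m)\le14(1+\ln\kappa)$, so

$$
\varepsilon_m\ge\frac{Q\ln m}{67200\,m\,(1+\ln\kappa)}.
$$

*Upper bound in (b).* Let $f\in\mathcal P_m$ with $0\le f\le K$ on $[0,1]$, and put $r=\lfloor m/2\rfloor-1\ge m/5$. Given $\eta>0$, choose $g\in\operatorname{conv}\mathcal V$ within $\eta$ of $f$ at $1/2$ and at the points $i/r$, $0\le i\le r$.

For $0<s<1/r$, consider the $2r+1$ points $i/r$ $(0\le i\le r)$ and $i/r+s$ $(0\le i<r)$. They satisfy the hypothesis of Theorem 3.2 with $h=1/r$. For these points, (4) is a finite system of valid inequalities, one for each choice of signs, on at most $2r+2\le m$ points. It therefore holds for $f$ as well as for $g$.

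Let $F$ be either $f$ or $g$, and let $\tilde F$ be $F$ minus its chord over $[0,1]$. Then $\tilde F(1/2)\ge-K-2\eta$, so

$$
\sum_{i=0}^{r-1}|\tilde F(i/r+s)-\tilde F(i/r)|\le24K+16K\ln r+16\eta.
$$

Integrating over $s$ shows that $\tilde F$ is within $(24K+16K\ln r+16\eta)/r$, in the norm $\|\cdot\|$, of the step function $\tilde F(\lfloor rx\rfloor/r)$. The step functions for $f$ and $g$ differ by at most $2\eta$, and the chords differ by at most $\eta$. Letting $\eta\to0$ gives

$$
\varepsilon_m\le\frac{(48+32\ln r)K}r\le350K\,\frac{\ln m}m.\qquad∎
$$

Lemma 6 with $N=m$ also shows that the logarithm in Theorem 3.2 is necessary when $Q>0$.

## 4. CONCLUDING REMARKS

With one fixed cost, a three-point inequality describes the closure of the set of cost-to-go functions. With two, however small the second may be, the classes $\mathcal P_3\supset\mathcal P_4\supset\cdots$ never stabilize. Indeed, $\varepsilon_m$ is positive for every $m$ and tends to zero.

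These results concern properties that, like $(K,Q)$-convexity, depend on the data only through $K$ and $Q$. Our constructions use time-dependent holding costs and large variable costs, both of which the model in [3] allows. Stationary instances may satisfy further restrictions. We have determined the order of $\varepsilon_m$ in $m$, but not its dependence on $K/Q$.

Although the sequence of improvements does not end, its first step has a simple form. Let

$$
\Delta=\{(\alpha,\beta):0\le\alpha\le Q,\ 0\le\beta\le K,\ \alpha+\beta\le\max\{K,Q\}\}.
$$

The maximum of $(1-\lambda)\alpha+\lambda\beta$ over $\Delta$ is $\phi(\lambda)$. So $(K,Q)$-convexity says that, for each $x_0<x_1$ and each $\lambda$, some pair $(\alpha,\beta)\in\Delta$ satisfies

$$
f(x_\lambda)\le(1-\lambda)(f(x_0)+\alpha)+\lambda(f(x_1)+\beta). \tag{13}
$$

Call $f$ *uniformly $(K,Q)$-convex* if, for each $x_0<x_1$, a single pair works for all $\lambda\in[0,1]$. The following theorem is proved in the Appendix.

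THEOREM 4.1: *The functions $C_n$ and $H_n$ are uniformly $(K,Q)$-convex. This property is a system of four-point linear inequalities, and it implies*

$$
f(x_0+t)+f(x_1-t)\le f(x_0)+f(x_1)+\max\{K,Q\}\qquad(0\le t\le x_1-x_0). \tag{14}
$$

*If $Q>0$, some continuous $(K,Q)$-convex function violates (14). Hence $\mathcal P_4\ne\mathcal P_3$.*

## APPENDIX

PROOF OF THEOREM 4.1: Adding (13) for $\lambda$ and $1-\lambda$ gives (14).

Since $K\ge Q$, we may take $\beta=K-\alpha$ in (13). Each $\lambda$ then confines $\alpha$ to a closed, possibly empty, subinterval of $[0,Q]$. These intervals have a common point if every two of them do. Eliminating $\alpha$ for two values of $\lambda$ leaves linear inequalities in at most four values of $f$. This proves the assertion about four points. It also shows that the class of uniformly $(K,Q)$-convex functions is preserved by expectations.

The class contains zero and is preserved by translation, multiplication by $\gamma$, and addition of convex functions. It remains to treat the minimization in (1).

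Because $k+q\ge0$, a return followed by an order is never cheaper than the direct move. Thus $C_n$ is obtained from $H_n$ by minimizing first over orders and then over returns. The minima are attained: $H_n(y)+ky$ tends to infinity as $|y|\to\infty$, and the first minimization produces a function with slope $-k\le q$ far to the left. We treat returns without assuming any order between $K$ and $Q$, so that orders follow by reflection. The division into cases is modeled on [3, Lemma 2].

After subtracting $qx$, we must show that if $f$ is uniformly $(K,Q)$-convex, so is

$$
g(x)=\min\{f(x),\ Q+\min_{y\le x}f(y)\}.
$$

Fix $x_0<x_1$.

Case 1: $g=f$ at both endpoints. Since $g\le f$, the pair for $f$ works for $g$.

Case 2: $g(x_0)=Q+f(y_0)$ for some $y_0<x_0$. Then $g\le g(x_0)$ on $[x_0,x_1]$. We show that the pair $(0,K)$ works. This is clear if $g(x_0)\le g(x_1)+K$. Otherwise, the line $\ell$ through $(x_0,g(x_0))$ and $(x_1,g(x_1)+K)$ is decreasing.

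Let $y_1\le x_1$ be an optimal level at $x_1$, with $y_1=x_1$ if no return is made. Then $f(y_1)\le g(x_1)$, and $g\le g(x_1)\le\ell$ on $[y_1,x_1]$. In particular, $y_1>x_0$. Moreover,

$$
\ell(y_0)\ge f(y_0)+Q,\qquad\ell(y_1)\ge f(y_1)+K.
$$

By (13), $g\le f\le\ell$ on $[y_0,y_1]$. Thus $g\le\ell$ on all of $[x_0,x_1]$.

Case 3: $g(x_0)=f(x_0)$ and $g(x_1)=Q+f(y_1)$, where $y_1$ minimizes $f$ on $(-\infty,x_1]$. Normalize so that $f(x_0)=0$ and $f(y_1)=-d\le0$. Then $g\le Q$ on $[x_0,x_1]$ and $g\le Q-d$ on $[y_1,x_1]$. If $y_1\le x_0$, the pair $(Q-d,0)$ works. Otherwise, let $(\alpha,\beta)$ be a pair for $f$ on $[x_0,y_1]$, and put $e=\max\{\beta,Q\}-d$.

If $e\le\alpha$, the nonincreasing line from $(x_0,\alpha)$ to $(x_1,e)$ lies above $f$ on $[x_0,y_1]$ and above $Q-d$ on $[y_1,x_1]$. It gives the pair $(\alpha,(\beta-Q)^+)\in\Delta$.

If $e>\alpha$, then $g\le e':=\min\{e,Q\}$ throughout $[x_0,x_1]$. This constant line gives the pair $(e',\,e'-Q+d)$. Its entries are nonnegative and are at most $Q$ and $(\beta-Q)^+$, respectively. So the pair lies in $\Delta$.

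Induction on $n$ now shows that $C_n$ and $H_n$ are uniformly $(K,Q)$-convex.

Finally, let $K\ge Q>0$ and $0<\eta<Q/(K+Q)$. On $[0,1]$, let $f$ interpolate linearly the values

$$
0,\quad(1-\eta)Q,\quad0,\quad(1-\eta)K,\quad0\qquad\text{at}\qquad0,\quad\frac\eta2,\quad\frac12,\quad1-\frac\eta2,\quad1.
$$

Elsewhere, set $f(x)=2K\operatorname{dist}(x,[0,1])$. Since $(1-\eta)(K+Q)>K$, this function violates (14).

To verify (2), take $x_0<x<x_1$, and let $\ell$ be the line through the graph at $x$ and $x_1$. If $0\le x\le1/2$, then $f(x)\le Q(1-2x)$ and the slope of $\ell$ is at least $-2Q$. Hence

$$
\ell(x_0)\le Q(1-2x_0)\le f(x_0)+Q.
$$

If $x<0$, the slope of $\ell$ is at least $-2K$, and $\ell(x_0)\le f(x_0)$. So the gap is at most $(1-\lambda)Q$ whenever the middle point is at most $1/2$. The reflected argument bounds the gap by $\lambda K$ whenever the middle point is at least $1/2$. By (3), $f$ is $(K,Q)$-convex. ∎
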